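# What the Whittle Scheduler Transmits: A Phase Transition for Identical Users with Exponential Energy Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar, Kasbekar, Pattathil and Shetty schedule queues over fading channels by Whittle index. The selected user chooses its number of packets as if the price of the channel were its own index. We ask whether this rule ever holds a packet back, and what that costs. We assume infinite buffers, Poisson arrivals, and a finite Markov channel whose best state can be reached in one step from every state. For i.i.d. fading and any convex energy cost, a user selected in the best state sends its whole queue. For Markov fading and energy cost $2^z-1$, a long queue of $x$ packets is emptied in the best state and sends about $\log_2x$ packets in any other. For this cost and $L$ identical users of arrival rate $\Lambda$, we determine the ratio of the policy's average cost to the optimum as $L\to\infty$. Let $\rho$ be the spectral radius of the channel matrix with its best state deleted. The ratio is $\exp((\kappa+o(1))\sqrt L)$ if $\rho e^\Lambda<1$, with $\kappa$ explicit, and $\exp(2^{(\Lambda+o(1))L})$ if $\rho e^\Lambda>1$. The same indices with a fixed batch limit give a bounded ratio.

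## I. Introduction

A wireless scheduler decides in every slot who transmits and how much. The second decision matters because energy is convex in the rate, so that keeping some packets for later can save a great deal of it. The resulting tradeoff between energy and delay was analyzed for one user in [2] and for several in [3].

Borkar, Kasbekar, Pattathil and Shetty [1] use the Whittle index [4] for both decisions. The index of a user is the price of channel access at which it is indifferent between transmitting and idling. The user with the highest such price wins, and it sends the batch that would be optimal at that price. This rate rule is motivated informally in [1] and is not analyzed there.

In this paper we ask whether the rule smooths traffic at all. Throughout, buffers are infinite, and the best channel state is reachable in one step from every state. We show that in the best state the rule empties the queue. This holds at every queue length for i.i.d. fading with any convex cost, and at all large queue lengths for Markov fading with the exponential cost $f(z)=2^z-1$.

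For the exponential cost we then evaluate the policy on $L$ identical users, with all other parameters fixed. Its average cost $J_L$ and the optimal cost $J_L^*$ satisfy
$$
\ln\frac{J_L}{J_L^*}=\begin{cases}(\kappa+o(1))\sqrt L,&\rho e^\Lambda<1,\\ 2^{(\Lambda+o(1))L},&\rho e^\Lambda>1,\end{cases}
$$
where, with $\Phi$ the standard normal distribution function,
$$
\kappa=\frac1{\sqrt\Lambda}\int_0^\infty\ln\big[1+(2^\Lambda+2^{-\Lambda}-2)\,\Phi(y)\Phi(-y)\big]\,dy. \tag{1}
$$
To see where the threshold comes from, note that a user avoids its best state for $T$ slots with probability about $\rho^T$. Sending the arrivals of those slots at once costs about $e^{\Lambda T}$ on average. The parameters $\rho=0.7$, $\Lambda=1$ simulated in [1] lie on the doubly exponential side. Those simulations have three users and finite buffers, and so fall outside our regime.

Among earlier works, the closest after [1] is its sequel [5] on spatial reuse, where the batch is the queue length truncated at a prescribed limit. For rested bandits with internal controls, Whittle [6] proved an index theorem when the optimal control does not depend on the price. Asymptotic optimality of index policies is established, under an attractor hypothesis, in [7] and for several actions in [8]. There the resource grows in proportion to the number of arms, whereas we have one channel. Indexable examples on which Whittle's policy performs poorly are constructed in [9]. None of these works determines the batches or the cost of the rule in [1], and we know of no other that does.

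The integral in (1) is known from statistical physics. It arises in the current of independent random walkers [10] and in tracer motion in single-file diffusion [11], [12]. Counting independent walkers to control an order statistic goes back to Harris [13]. Our task is to reduce the controlled queues, with fading, to such a count.

Section II gives the model. Section III identifies the batches sent, and Section IV computes their cost. Section V considers two other rate rules, and Section VI concludes.

## II. Model, Problem Formulation and Background

There are $L$ identical users. Their queues start empty and evolve as
$$X^i_{n+1}=X^i_n-Z^i_n+A^i_{n+1},\qquad Z_n^i\in\{0,\dots,X_n^i\},$$
where the $A^i_n$ are i.i.d. Poisson with mean $\Lambda>0$. We write $A^i(u,w]=\sum_{u<n\le w}A^i_n$. One user is *selected* in each slot, and only that user may have $Z^i_n>0$. This is the model of [1] without buffer truncation, which is also how the index and the rate rule are written in [1, Eqs. (17)–(21)].

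The channels $\mu^i_n$ are irreducible Markov chains with a common kernel $q$ on a finite set of reals whose minimum is normalized to $1$. They are independent of each other and of the arrivals. We call state $1$ *good* and all other states *bad*, and assume
$$q_0:=\min_\mu q(\mu,1)>0 .$$
This covers all i.i.d. channels and all irreducible, stochastically monotone two-state channels. It has the following consequence.

**(P)** Given the past and the queue lengths in slot $n\ge1$, the users are good in slot $n$ independently, each with probability at least $q_0$.

Let $\rho$ be the spectral radius of $q$ restricted to the bad states, with $\rho=0$ if there are none. The objective is to minimize
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\sum_i\mathbb E\big[CX^i_n+\mu^i_nf(Z^i_n)\big],$$
where $C>0$ and $f$ is convex and increasing with $f(0)=0$.

A single user who pays a price $K\ge0$ for each active slot has the dynamic programming equation
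$$V(x,\mu)+\beta=Cx+\min\Big\{G(x,\mu),\ K+\min_{0\le z\le x}[\mu f(z)+G(x-z,\mu)]\Big\}. \tag{2}$$
Here $G(y,\mu)=\mathbb E\,V(y+A,\mu')$, with $A$ the next arrival count and $\mu'\sim q(\mu,\cdot)$. Put
$$H_K(x,\mu)=\max_{0\le z\le x}\,[G(x,\mu)-G(x-z,\mu)-\mu f(z)],$$
and call a maximizer a *best batch*. Being active is optimal exactly when $H_K\ge K$. The index is
$$W(x,\mu)=\max\{K\ge0:H_K(x,\mu)\ge K\},$$
and $z^*(x,\mu)$ is any best batch at the price $W(x,\mu)$. The *index policy* selects a user of largest index and sends $z^*$ packets. Our results hold for any tie-breaking, and whether or not anything is sent when all indices vanish.

In the notation of [1], $K=-\lambda$. Our definition is the convention adopted there, which takes the least $\lambda$ giving indifference. We do not use indexability, or any of the structural results of [1].

We write $\Delta F(x)=F(x)-F(x-1)$. The letter $c$ denotes a positive constant that may change from line to line. It depends on the model and on parameters declared fixed, but not on $L$, $K$, the state or the time.

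## III. Dynamic Programming and the Transmitted Batch

### A. The Dynamic Programming Equation

We use the standard vanishing discount method [14], with bounds that are uniform in the price. Let $b_0=\max\{3,\lceil4\Lambda/q_0\rceil\}$.

**Lemma III.1.** *Fix $\bar r<\infty$. Let $p\ge0$ and an integer $b\ge b_0$ satisfy*
$$r(z,\mu):=K+\mu f(z)-pz\ge0\ \text{ for all }z,\mu,\qquad r(b,1)\le\bar r .$$
*Then (2) has a solution $V=px+v$, $\beta=p\Lambda+g$ with*
$$0\le v(x,\mu)\le c(x+b)^2,\qquad 0\le g\le cb. \tag{3}$$

*Proof.* Let $v_\alpha$ be the $\alpha$-discounted value when a slot costs $Cx$, plus $r(z,\mu)$ if the user is active. Since $v_\alpha\ge Cx$, it attains its minimum $m_\alpha$ at some $(\bar x,\bar\mu)$. Bellman's equation at that state gives $C\bar x\le(1-\alpha)m_\alpha$.

Consider the reference policy that sends $b$ packets whenever the channel is good and $x\ge b$. Its queue $Y_n$ after transmission satisfies
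$$\mathbb E[Y_{n+1}^2\mid\text{past}]\le Y_n^2-q_0bY_n/2+cb^2,$$
and $cb^2$ may be replaced by $\mathbb EA^2$ when $Y_n\ge b$. Hence $(1-\alpha)m_\alpha\le cb$ and $\bar x\le cb$. Since $q_0b^2/2\ge2\Lambda b\ge2\,\mathbb EA^2$, the same drift shows that the policy brings a queue of $x$ packets below $b$ at expected cost at most $c(x+b)^2$.

To reach $(\bar x,\bar\mu)$, repeat the following round.

1. Run the reference policy until fewer than $b$ packets remain.
2. Idle until the queue is at least $b$. With probability at least $q_0e^{-\Lambda}$ it equals $b$ and the channel is good. In that case empty it, and otherwise end the round.
3. Idle until the queue is at least $\bar x$, and then for as many more slots as there are channel states.

With probability bounded below, step 3 hits $\bar x$ exactly, sees no further arrival, and visits $\bar\mu$. A round started from $y$ costs at most $c(y+b)^2$ in expectation, and ends with a queue of second moment at most $cb^2$. Therefore $0\le v_\alpha-m_\alpha\le c(x+b)^2$.

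Let $\alpha\uparrow1$ along a subsequence on which $v_\alpha-m_\alpha\to v$ and $(1-\alpha)m_\alpha\to g$. With $\tilde G(y,\mu)=\mathbb E\,v(y+A,\mu')$, dominated convergence gives
$$v(x,\mu)+g=Cx+\min\Big\{\tilde G(x,\mu),\ \min_{0\le z\le x}[r(z,\mu)+\tilde G(x-z,\mu)]\Big\}. \tag{4}$$
This is (2) for $V=px+v$. ∎

The next lemma is a minimum principle.

**Lemma III.2.** *Let $P$ be the kernel of a stationary policy, and $B$ a finite set containing the states with $x=0$. Suppose that $Pv\le v-Cx/2$ off $B$ for some $v\ge0$. If $D=O(1+x^2)$ and $PD\le D$ off $B$, then $\inf D=\min_BD$.*

*Proof.* Let $\tau$ be the hitting time of $B$. The drift condition gives $\sum_n\mathbb E[X_n;\tau>n]<\infty$. So $\tau$ is almost surely finite, and $n\mathbb E[X_n;\tau>n]\to0$ along a subsequence. Since $X_n\le x+A(0,n]$,
$$\mathbb E[X_n^2;\tau>n]\le(x+2\Lambda n)\,\mathbb E[X_n;\tau>n]+o(1).$$
Now pass to the limit along that subsequence in $D(x,\mu)\ge\mathbb E\,D(X_{n\wedge\tau},\mu_{n\wedge\tau})$. ∎

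**Lemma III.3.** *Among functions that are bounded below and $O(1+x^2)$, the solution of (2) is unique up to an additive constant. It is nondecreasing in $x$, and its differences are continuous in $K$. The index is well defined, and $H_K(x,\mu)=K$ at $K=W(x,\mu)$.*

*Proof.* Take two solutions with $\beta\le\beta'$, and let $P$ be a minimizing kernel for $V$. Then $D=V-V'$ satisfies $D\ge PD+\beta'-\beta$. By Lemma III.2, $D$ attains its minimum. Hence $\beta=\beta'$, and the minimum is also attained at every successor of a minimizer. These successors include $(x,1)$ for all large $x$. Exchanging $V$ and $V'$ shows the same for the maximum, so $D$ is constant.

Now use Lemma III.1 with $p=0$ and $b=b_0$. A shorter queue can imitate a longer one with truncated batches, so $v_\alpha$ and $V$ are nondecreasing in $x$. The bounds (3) are locally uniform in $K$. Thus limit points of solutions are solutions, and uniqueness gives continuity.

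The reference policy with any $b\ge b_0$ shows that $\beta\le cb+(K+f(b))\Lambda/b$. Hence $\beta=o(K)$ as $K\to\infty$. Averaging $V(0,\mu)+\beta=G(0,\mu)$ over the stationary law $\pi$ of the channel gives
$$\beta=\sum_\mu\pi(\mu)\,\mathbb E[V(A,\mu)-V(0,\mu)].$$
If $H_K(x,\mu)\ge K$, then $V(x,\mu)-V(0,\mu)\ge K$, and so $\beta\ge\pi(\mu)\mathbb P(A=x)K$. This fails for large $K$. As $H_0\ge0$, continuity finishes the proof. ∎

### B. Independent Fading and Convex Energy Cost

**Theorem III.1.** *Let the channel be i.i.d. over slots, and let $f$ be any energy cost as in Section II. Then $W(x,1)$ is strictly increasing in $x$, and $z^*(x,1)=x$ for every $x$. More generally, at the price $W(x,1)$ every best batch in state $(y,1)$ has at least $\min\{y,x+1\}$ packets.*

*Proof.* Fix $x$ and take $K=\max_{y\le x}W(y,1)$. Idling is optimal at $(y,1)$ for all $y\le x$. Since $G$ does not depend on $\mu$, idling is then optimal at $(y,\mu)$ for every $\mu$.

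Let $m=\inf_{y\ge1,\mu}\Delta V(y,\mu)\ge0$. In each state $(y,\mu)$ choose an optimal action, idling if $y\le x$. If the action leaves a packet behind, a queue of length $y-1$ can copy it, so $\Delta V(y,\mu)\ge C+m$. Otherwise $y\ge x+1$, and emptying both queues gives $\Delta V(y,\mu)\ge C+\Delta f(x+1)$. Thus $m\ge C+\min\{m,\Delta f(x+1)\}$, which forces
$$\Delta G\ge m\ge C+\Delta f(x+1).$$

In the good state it is therefore strictly better to add a packet to any batch of size below $\min\{y,x+1\}$. For $y\le x$ this gives $H_K(y,1)=G(y)-G(0)-f(y)$, which is strictly increasing in $y$ and at most $K$. So no $y<x$ is indifferent at $K$. Hence $W(y,1)<K=W(x,1)$ for $y<x$, and all the claims follow. ∎

Without fading, the index policy for identical users thus empties a longest queue in every slot, whatever $f$ and $C$ may be.

### C. Markov Fading and Exponential Energy Cost

From now on $f(z)=2^z-1$. For $x\ge b_0$ put $K_x=\frac34x2^x-f(x)$, so that
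$$2^x\le K_x<K_{x+1}\le2x2^x.$$

We apply Lemma III.1 as follows. For $K<K_{b_0}$ take $p=0$ and $b=b_0$. Otherwise take $p=\min_{z\ge1}(K+f(z))/z$ and let $b$ be a minimizer. In the latter case
$$r(b,1)=0,\qquad \Delta r(z,1)=2^{z-1}-p,\qquad 2^{b-1}\le p\le2^b,\qquad K\le b2^b .$$
At $K=K_x$ we have $b=x$ and $p=\frac342^x$. For $K\ge K_x$ we have $p\ge\frac342^x$ and $b\ge x$. So (3) holds with one constant for all $K$. Also $p\le K+1$ and $b\le c\ln(K+2)$.

We shall use the bound
$$r(z,\mu)\ge2^{\max\{b,z\}}/c \tag{5}$$
in two cases. It holds when $K\ge K_{b_0}$ and $\mu$ is bad, because $r\ge(\mu-1)f(z)$ for $z\ge b-1$, while $r\ge p-2^{b-2}$ for $z\le b-2$. It also holds when $K=K_x$, $\mu=1$ and $z\ne x$, by the formula for $\Delta r$.

**Lemma III.4.** *(a) For all $K$ and $x\ge1$, $\Delta v(x,\mu)\le c(x+b^2)$.*

*(b) If $x$ is large, $K\le x^2$ and $y\ge x/2$, then $\Delta V(y,\mu)\ge x/(c\ln x)$.*

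*Proof.* (a) Let $P$ be an optimal kernel. By (3) and (4), off a set $B=\{x\le cb\}$ we have $Pv\le v-Cx/2$ and $v\le cx^2$. Jensen's inequality gives $P\sqrt v\le\sqrt v-1/c$ there.

A queue of length $x+1$ can copy the action at $x$. So $D_0(x,\mu)=\Delta v(x+1,\mu)$ satisfies $D_0\le C+PD_0$. Lemma III.2 applies to $c'\sqrt v-D_0$ for a large constant $c'$, and yields $D_0\le c'\sqrt v+cb^2$.

(b) By (a), a best batch $z\ge1$ at queue length $X$ satisfies
$$2^{z-1}\le\Delta G(X-z+1,\mu)\le c(X+x^2).$$
Thus $z\le3\log_2x$ if $X\le x^2$, and $z\le X/2$ otherwise. Starting from $y$, the optimal policy cannot empty the queue in the first $\lfloor x/(7\log_2x)\rfloor$ slots. In each of these slots, copying gives $\Delta V\ge C+P\Delta V$. Iterate and use $\Delta V\ge0$. ∎

**Theorem III.2.** *Let $f(z)=2^z-1$, with any channel as in Section II. There is $x_0$ such that for all $x\ge x_0$,*
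$$K_x\le W(x,1)<K_{x+1},\qquad z^*(x,1)=x,$$
*and for every bad $\mu$,*
$$\frac{x}{\ln^2x}\le W(x,\mu)\le cx\ln^2x,\qquad|z^*(x,\mu)-\log_2x|\le c\ln\ln x .$$

*Proof. The good state.* For $K\ge K_x$ and $z<x$,
$$r(z,1)-r(x,1)\ge p-2^{x-1}\ge p/3\ge2^b/6 .$$
For large $x$ this exceeds every value of $\tilde G$ on $[0,x]$, by (3) and $b\ge x$. So at all such prices the unique best batch at $(x,1)$ is $x$, and idling is strictly optimal at $(x-1,1)$. It remains to show that being active is optimal at $(x,1)$ when $K=K_x$.

At that price define $\delta(y,\mu)=v(y,\mu)-v(y-x,\mu)$ for $y\ge x$, and $\delta=0$ for $y<x$. Consider an optimal action at a state with $y\ge x$.

- If it leaves at least $x$ packets, the queue $y-x$ can copy it. Then $\delta\ge Cx+P\delta$.
- Otherwise it sends $z>y-x$ packets, and $r(z,\mu)\le\tilde G(y,\mu)\le c(z+2x)^2$. For large $x$, (5) forces $(z,\mu)=(x,1)$, so $y<2x$. The queue $y-x$ merges with the longer one by idling. Then $\delta\ge Cx$.

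By Lemma III.2, $\delta$ attains its infimum. Neither alternative permits a negative minimum. Hence $\delta\ge0$, and then $\delta\ge Cx$ for $y\ge x$. It follows that $\tilde G(x,1)-\tilde G(0,1)\ge Cx>r(x,1)$, as required.

*The bad states.* At $K=x/\ln^2x$, Lemma III.4(b) gives $H_K(x,\mu)\ge\Delta G(x,\mu)-\mu>K$. This is the lower bound on $W$.

Now take $K=W(x,\mu)$, $z=z^*(x,\mu)$ and $h=\max\{b,z\}$. By (5) and Lemma III.4(a),
$$2^h/c\le r(z,\mu)\le\tilde G(x,\mu)-\tilde G(x-z,\mu)\le ch(x+h^2).$$
So $2^h\le cx\ln x$. This gives the upper bounds on $z$ and on $K\le b2^b$. In particular $z<x/2$ and $K\le x^2$. Comparing the batches $z$ and $z+1$ gives $\mu2^z\ge\Delta G(x-z,\mu)\ge x/(c\ln x)$, the lower bound on $z$. ∎

## IV. Average Cost of the Index Policy

In this section $f(z)=2^z-1$ and $L$ is large. Let $X_t^{(k)}$ be the $k$th largest queue in slot $t$, with $X_t^{(L+1)}=0$. We enlarge $x_0$ as needed.

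**Lemma IV.1.** *Suppose that a good user holds $x\ge x_0$ packets. Then the user selected by the index policy either*

*(i) is good, holds at least $x$ packets, and is emptied; or*

*(ii) is bad and holds at least $2^x/x^3\ge2^{x/2}$ packets.*

*In both cases the slot costs at least $2^x/(cx^3)$.*

*Proof.* The selected user has index at least $K_x\ge2^x$. Apply Theorem III.2. The cost bound comes from energy in case (i) and from holding in case (ii). ∎

### A. Comparison with Independent Walkers

Fix any policy. In each slot $j\ge0$, *launch* a walker with $\omega_j(j)=0$. Its increments are the arrivals of the user selected in slot $j$, up to the slot in which that user is next selected. At that slot the walker is *retired*, and it continues with fresh Poisson increments.

Each arrival variable is assigned to at most one walker, before it is revealed. The walkers are therefore independent Poisson random walks. Up to its retirement, a walker is at most its user's queue length, with equality if the user was emptied at the launch.

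Let $N_t(s)=\#\{j<t:\omega_j(t)<s\}$. A user who has never been selected holds all its arrivals. Hence
$$\#\{i:X^i_t<s\}\le N_t(s)\quad\text{whenever }\min_iA^i(0,t]\ge s. \tag{6}$$
The count $N_t(s)$ is distributed as the sum of the first $t$ terms of
$$N(s)=\sum_{k\ge1}\mathbf 1\{\xi_k<s\},$$
where the $\xi_k$ are independent Poisson variables of mean $k\Lambda$. Define
$$\psi(a)=\int_0^\infty\ln\big[1+(e^a+e^{-a}-2)\Phi(y)\Phi(-y)\big]\,dy,\qquad a_0=\Lambda\ln2 .$$
Then $\kappa=\psi(a_0)/\sqrt\Lambda$. The integrand is a sum of two Bernoulli cumulant generating functions, and $\psi$ is smooth, even and strictly convex.

Part (a) below is the Poisson version of the computation in [10], [12].

**Lemma IV.2.** *(a) For each real $a$, as $s\to\infty$,*
$$\ln\mathbb E\,e^{a(s/\Lambda-N(s))}=(\psi(a)+o(1))\sqrt s/\Lambda .$$

*(b) Fix $\varepsilon>0$. If $t\ge L^2$ and $s\le\Lambda L$, then fewer than $s/\Lambda+\varepsilon L$ users have $X^i_t<s$, except with probability $e^{-L^2/c}$. The same holds for users $2,\dots,L$, conditionally on the entire arrival and channel processes of user $1$.*

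*Proof.* (a) With $p_k=\mathbb P(\xi_k<s)$, the left side equals
$$\sum_{k\le s/\Lambda}\ln\big(p_k+(1-p_k)e^a\big)+\sum_{k>s/\Lambda}\ln\big(1-p_k+p_ke^{-a}\big)+O(1).$$
Write $k\Lambda=s+y\sqrt s$. The central limit theorem gives $p_k\to\Phi(-y)$, and Poisson tail bounds dominate the summands by $ce^{-|y|/c}$. These are Riemann sums of mesh $\Lambda/\sqrt s$. Pairing $y$ with $-y$ gives $\psi(a)$.

(b) The condition in (6) fails with probability at most $e^{-L^2/c}$. If $N_t(s)\ge s/\Lambda+\varepsilon L$, then at least $\varepsilon L/2$ walkers older than $s/\Lambda+\varepsilon L/2$ are below $s$. The expected number of such walkers is at most $e^{-L/c}$. By independence, the probability is at most $(e^{-L/c})^{\varepsilon L/2}$. For the conditional version, give the walkers of user $1$ fresh increments throughout. ∎

### B. The Longest Queues Below the Threshold

Consider the index policy and put $M_k=\limsup_t\mathbb E\,2^{X_t^{(k)}}$. We first show that neighbouring ranks have comparable exponential moments.

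**Lemma IV.3.** *Let $\rho e^\Lambda<1$, and fix $\zeta>2$ with $\rho e^{\Lambda(\zeta-1)}<1$. Then*
$$\sup_t\mathbb E\,\zeta^{X^{(1)}_t}\le e^{cL\ln L},\qquad M_k\le L^4M_{k+1}\quad(1\le k\le L).$$

*Proof.* Put $R_\sigma=x_0+2\log_2(1+X_\sigma^{(1)})$. Let $U$ be a set of $k$ users with the longest queues at time $t$. Let $\sigma<t$ be the last slot in which a member of $U$ was good, or $\sigma=0$ if there is none.

We claim that, after the transmission in slot $\sigma$, some $i\in U$ holds at most $\max\{X_\sigma^{(k+1)},R_\sigma\}$ packets. This is clear for $\sigma=0$. Otherwise take a good member of $U$. If its queue exceeds $R_\sigma$, case (i) of Lemma IV.1 applies. Then either a member of $U$ is emptied, or a user outside $U$ holds at least $\min_{i\in U}X^i_\sigma$ packets. In the second case that minimum is at most $X^{(k+1)}_\sigma$, which proves the claim.

This user $i$ is bad in all slots strictly between $\sigma$ and $t$, and
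$$X_t^{(k)}\le\max\{X_\sigma^{(k+1)},R_\sigma\}+A^i(\sigma,t].$$
Sum over all possible $i$ and $\sigma$, and condition on the history up to $\sigma$. For some fixed $\gamma<1$ we obtain
$$\mathbb E\,\zeta^{X_t^{(k)}}\le cL\sum_{\sigma<t}\gamma^{t-\sigma}\,\mathbb E\big[\zeta^{X_\sigma^{(k+1)}}+\zeta^{R_\sigma}\big]. \tag{7}$$

Let $\hat M_k$ be the maximum of the left side over a finite horizon. It is finite, and $\hat M_{L+1}=1$. Since $\zeta^{R_\sigma}\le c\,\zeta^{X^{(1)}_\sigma/2}$, we have $\hat M_k\le cL(\hat M_{k+1}+\hat M_1^{1/2})$. Iterating gives $\hat M_1\le(cL)^{2L}$, uniformly in the horizon. This is the first assertion.

It implies $\mathbb E\,2^{R_\sigma}\le c(L\ln L)^2$. Inequality (7) also holds with $2$ in place of $\zeta$, and taking upper limits gives the second assertion. ∎

Inequality (6) bounds the long queues from below. For a matching upper bound, we must show that few retired walkers fall behind them.

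**Lemma IV.4.** *If $\rho e^\Lambda<1$ and $m=\lceil L^{1/4}\rceil$, then $M_m\le2^{\Lambda L}e^{(\kappa+o(1))\sqrt L}$.*

*Proof.* Write $F_u=X_u^{(m)}$. Take $t\ge3L^2$ and set
$$I=[t-2L^2,t],\qquad d=L^{1/4},\qquad\eta=L^{-1/8}.$$

*Step 1: a likely event.* Let $\mathcal G$ be the event that the following hold:

- $\Lambda L/2\le F_u\le X_u^{(1)}\le L^{3/2}$ for all $u\in I$.
- Every user receives more than $L^{3/2}$ packets in $(t-2L^2,t-L^2]$.
- Every walker launched by time $t-L^2$ exceeds $L^{3/2}$ at time $t$.

Lemmas IV.2(b) and IV.3 and Poisson tail bounds give $\mathbb P(\mathcal G^c)\le e^{-L^{3/2}/c}$. By Hölder's inequality and Lemma IV.3, $\mathbb E[2^{F_t};\mathcal G^c]\le1$.

We work on $\mathcal G$ from now on. Every user is then selected during $[t-2L^2,t-L^2)$, so every walker retired in $[t-L^2,t]$ was launched in $I$.

*Step 2: exceptions.* Call a variable $R\ge0$ *small* if, for every fixed $B>0$, $\mathbb E[e^{BR};\mathcal G]\le e^{o(\sqrt L)}$ uniformly in $t$. Sums and constant multiples of small variables are small.

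A slot of $I$ is *exceptional* if none of the $m$ longest queues, with ties ordered by label, has a good channel. By (P) this has conditional probability at most $(1-q_0)^m$. So the number of exceptional slots is small. In any other slot $u\in I$, the event $\mathcal G$ excludes case (ii) of Lemma IV.1. The selected user then holds at least $F_u$ packets and is emptied.

A walker $j\in I$ is *regular* if
$$|\omega_j(w)-\omega_j(u)-\Lambda(w-u)|\le\eta(w-u)+d\qquad(j\le u\le w\le t).$$
By Bernstein's inequality this fails with probability at most $cL^4e^{-\eta d/c}$, independently over $j$. So the number of irregular walkers is small.

Call a walker $j\in I$ *sound* if it is regular and is neither launched nor retired in an exceptional slot. The number $D$ of unsound walkers in $I$ is small. A sound walker equals its user's queue up to its retirement. If it is retired at $w\le t$, then $\omega_j(w)\ge F_w$.

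We also need a bound on clustering. Let $\Gamma$ be the maximum of
$$\Big(\#\{j<u:\omega_j(u)\in Q\}-\frac{|Q|}{8\eta}\Big)^+$$
over $u\in I$ and integer intervals $Q\subset[0,L^{3/2}]$. A Poisson walk visits any integer at most $(1-e^{-\Lambda})^{-1}$ times on average. Each count is thus a sum of independent indicators with mean at most $c|Q|$. For fixed $B$ and large $L$, a union bound gives $\mathbb Ee^{B\Gamma}\le cL^5$. So $\Gamma$ is small.

*Step 3: $F$ cannot rise at nearly the speed of the walkers for long.* Let
$$s_0=\min_{t-L^2\le w\le t}\,[F_w+(\Lambda-\eta)(t-w)].$$
Let $u$ attain the minimum and put $n=t-u$. The slots $u+1,\dots,t$ retire $n$ distinct walkers. A sound one, retired at $w$, satisfies
$$\omega_j(w)\ge F_w\ge F_u+(\Lambda-\eta)(w-u).$$
If $j\ge u$, regularity forces $j-u\le(2\eta n+d)/\Lambda$. If $j<u$, it forces $\omega_j(u)\ge F_u-2\eta n-d$. Walkers of the latter kind equal distinct queues at time $u$, so fewer than $m$ of them exceed $F_u$. The rest lie in an interval of at most $2\eta n+d+1$ integers. Altogether,
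$$n\le D+1+\frac{2\eta n+d}{\Lambda}+m+\Gamma+\frac{2\eta n+d+1}{8\eta}.$$
Hence $n\le2(D+\Gamma)+cL^{3/8}$, and $n$ is small.

One of the $m$ longest queues at time $t$ was at most $F_u$ at time $u$. So $F_t\le s_0+\Omega$, where $\Omega=\max_iA^i(u,t]$. Given $B$, put $\gamma=\Lambda(e^{2B}-1)/(2B)$, so that $\mathbb E\,e^{2B(A^i(t-k,t]-\gamma k)}=1$ for each $i$ and $k$. The Cauchy–Schwarz inequality gives
$$\mathbb E[e^{B\Omega};\mathcal G]^2\le L(L^2+1)\,\mathbb E[e^{2B\gamma n};\mathcal G].$$
Thus $\Omega$ is small.

*Step 4: counting.* Put $S=\lfloor s_0-d\rfloor\le L^{3/2}$. Walkers launched by time $t-L^2$ are above $S$ at time $t$. A later sound walker retired at $w<t$ has
$$\omega_j(t)\ge F_w+(\Lambda-\eta)(t-w)-d\ge S.$$
At most $L$ walkers $j<t$ are not retired before $t$. Consequently
$$N_t(S)\le L+D,\qquad F_t\le S+d+1+\Omega. \tag{8}$$

Fix $\theta>1$ and $a>\theta a_0$. The first inequality in (8) gives
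$$2^{\theta(S-\Lambda L)}e^{-aD}\le1+\sum_{\Lambda L\le s\le L^{3/2}}e^{-(a-\theta a_0)(s/\Lambda-L)}\,e^{a(s/\Lambda-N_t(s))}.$$
Take expectations and let $t\to\infty$. Use Lemma IV.2(a) together with $\sqrt s\le\sqrt{\Lambda L}+(s-\Lambda L)/(2\sqrt{\Lambda L})$. The right side has limiting mean at most $e^{(\psi(a)+o(1))\sqrt{L/\Lambda}}$.

Since $D$ and $d+1+\Omega$ are small, Hölder's inequality and the second part of (8) give
$$M_m\le2^{\Lambda L}e^{(\psi(a)/\theta+o(1))\sqrt{L/\Lambda}}.$$
Let $\theta\downarrow1$ and $a\downarrow a_0$. ∎

### C. The Phase Transition

**Theorem IV.1.** *In the model of Section II with $f(z)=2^z-1$, the average cost $J_L$ of the index policy satisfies, as $L\to\infty$:*

*(a) $J_L=2^{\Lambda L}e^{(\kappa+o(1))\sqrt L}$ if $\rho e^\Lambda<1$;*

*(b) $\ln J_L=2^{(\Lambda+o(1))L}$ if $\rho e^\Lambda>1$.*

*Proof. (a), upper bound.* Slot $t$ costs at most $cL\,2^{X_t^{(1)}}$. By Lemma IV.3, $J_L\le cL^{4m+1}M_m$. Apply Lemma IV.4 and note that $m\ln L=o(\sqrt L)$.

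*(a), lower bound.* Take $y=\psi'(a_0)>0$ and $s=\lfloor\Lambda L+y\sqrt{\Lambda L}\rfloor$. The limit $\psi$ in Lemma IV.2(a) is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [15, Thm. 2.3.6], $(s-\Lambda N(s))/\sqrt s$ satisfies a large deviation principle with speed $\sqrt s/\Lambda$ and rate function the Legendre transform of $\psi$. That transform is continuous at $y$, where it equals $a_0y-\psi(a_0)$. Therefore
$$\mathbb P(N(s)<L)\ge\exp\big(-(a_0y-\psi(a_0)+o(1))\sqrt{L/\Lambda}\big),$$
and so
$$2^s\,\mathbb P(N(s)<L)\ge2^{\Lambda L}e^{(\kappa-o(1))\sqrt L}. \tag{9}$$

By (6), $\liminf_t\mathbb P(X_t^{(1)}\ge s)\ge\mathbb P(N(s)<L)$. By (P), the longest queue is good with conditional probability at least $q_0$. The slot then costs at least $2^s/(cs^3)$ by Lemma IV.1, and (9) gives the bound.

*(b), lower bound.* Fix $0<\varepsilon<\Lambda/2$. Put $T=\lceil2^{(\Lambda-2\varepsilon)L}\rceil$ and take $t$ large. Let $\mathcal E$ be the event that user $1$ is bad in slots $t-T,\dots,t-1$, is good in slot $t$, and has $A^1(t-T,t]\ge2\Lambda T$.

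The entries of the $k$th power of a nonnegative matrix sum to at least the $k$th power of its spectral radius. With Stirling's formula for the Poisson probability, this gives
$$\mathbb P(\mathcal E)\ge\rho^T\,2^{-2\Lambda T}e^{\Lambda T-o(T)}.$$

Call a slot *weak* if no other user is good and holds at least $(\Lambda-\varepsilon)L$ packets. Condition on the arrivals and channel of user $1$. By Lemma IV.2(b), at least $\varepsilon L/(2\Lambda)-1$ other users hold that many packets, except with probability $e^{-L^2/c}$. By (P), each slot in $[t-T,t)$ is then weak with probability at most $e^{-L/c}$. So, given $\mathcal E$, with probability at least $1/2$ at most $2Te^{-L/c}$ of these slots are weak.

While user $1$ is bad and holds at most $4\Lambda T$ packets, its index is at most $cT\ln^2T<2^{(\Lambda-\varepsilon)L}$. It can then be selected only in a weak slot, and it sends at most $cL$ packets. If it is bad and holds more than $4\Lambda T$ packets, it keeps at least half of them. Hence, on the event just described,
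$$X^1_t\ge2\Lambda T-cLTe^{-L/c}=(2\Lambda-o(1))T.$$
By Lemma IV.1, the expected cost of slot $t$ is at least $(\rho e^\Lambda)^Te^{-o(T)}$. Thus $\ln J_L\ge T/c$.

*(b), upper bound.* Fix $\varepsilon>0$ and put $x^*=2^{(\Lambda+2\varepsilon)L}$. If $X_n^{(1)}\ge x^*$, the winning index is at least $x^*/\ln^2x^*$. By Theorem III.2, the selected user sends at least $(\Lambda+\varepsilon)L$ packets, whether it is good or bad.

Choose $0<\theta<\ln2$ with $\Lambda(e^\theta-1)<\theta(\Lambda+\varepsilon)$, and set
$$\Psi_n=2^{X^1_n}\exp\Big(\theta\sum_{i>1}X^i_n\Big).$$
One slot of arrivals multiplies $\Psi$ on average by $e^{\Lambda+(L-1)\Lambda(e^\theta-1)}$. Sending $z$ packets multiplies it by at most $e^{-\theta z}$. So for large $L$,
$$\mathbb E\Psi_{n+1}\le\tfrac12\mathbb E\Psi_n+2^{Lx^*}e^{\Lambda L}.$$
The same argument applies with any user in place of user $1$. Hence $\ln J_L\le cLx^*$. Letting $\varepsilon\downarrow0$ in the two bounds proves (b). ∎

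## V. Comparison with Other Rate Rules

### A. A Fixed Batch Limit

The *capped policy* selects a user of largest index and sends $\min\{X,b\}$ packets. Here $X$ is that user's queue length and $b=\lceil\Lambda L\rceil+1$. Batches of this form appear in [5]. The proof below is a quadratic drift argument in the manner of [16].

**Theorem V.1.** *In the model of Section II with $f(z)=2^z-1$, let $\mu_{\max}$ be the largest channel state. For all large $L$,*
$$2^{\Lambda L}-1\le J_L^*\le J_L^{\mathrm{cap}}\le4\mu_{\max}2^{\Lambda L}+cL^3 .$$

*Proof.* Let $S_n=\sum_iX^i_n$. A policy of finite cost has $\liminf\mathbb ES_n/n=0$. Along a subsequence of horizons, its mean batch size therefore tends to $\Lambda L$. Jensen's inequality gives the lower bound.

The capped policy spends at most $\mu_{\max}2^b$ in energy per slot. Lemma IV.1 shows that the selected queue $X$ is at least the longest good queue less $x_0$. By (P) and Chebyshev's sum inequality, conditionally on the past and the current queues,
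$$\mathbb EX+x_0\ge\sum_{k=1}^Lq_0(1-q_0)^{k-1}X_n^{(k)}\ge\big(1-(1-q_0)^L\big)\frac{S_n}L .$$
Transmission reduces $\sum_i(X^i_n)^2$ by at least $2bX-b^2$. Arrivals increase it on average by at most $2\Lambda S_n+cL$. Its drift is thus at most $-S_n/L+cL^2$ for large $L$, and the time average of $\mathbb ES_n$ is at most $cL^3$. ∎

Theorems IV.1 and V.1 together give the ratios stated in Section I.

### B. The Runner-Up's Price

Another natural rule lets the selected user send a best batch at the second highest index, as in a second-price auction. This does not restore a bounded ratio.

**Theorem V.2.** *In the model of Section II with $f(z)=2^z-1$ and no fading, this rule has average cost at least $2^{\Lambda L}e^{(\kappa-o(1))\sqrt L}$.*

*Proof.* By Theorem III.1, the rule sends at least $X_t^{(2)}$ packets in slot $t$. By (6), $\liminf_t\mathbb P(X_t^{(2)}\ge s)\ge\mathbb P(N(s)<L-1)$. Apply (9) with $L-1$ in place of $L$. ∎

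## VI. Conclusions

In the settings of Theorems III.1 and III.2, a user that prices the channel at its own index keeps nothing back in the best channel state. For identical users with infinite buffers and exponential energy cost, the policy then loses a factor $e^{(\kappa+o(1))\sqrt L}$ when $\rho e^\Lambda<1$, and a doubly exponential factor when $\rho e^\Lambda>1$. The rate rule is responsible for this growth, since the same indices with a fixed batch limit come within a constant factor of the optimum.

At $\rho e^\Lambda=1$, the lower bound in Theorem IV.1(a) and the upper bound in Theorem IV.1(b) remain valid, but we have not determined the order of growth. Heterogeneous users and finite buffers are also not covered here.
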